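\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\call}[1]{\langle\!\langle #1}
\newcommand{\ret}[1]{#1\rangle\!\rangle}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\pat}{\mathbf{b}}
\newcommand{\prog}{\mathcal{P}}
\newcommand{\hgt}{\mathrm{ht}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\pc}{\mathit{pc}}
\newcommand{\Step}{\mathit{Step}}
\renewcommand{\vec}[1]{\mathbf{#1}}

\title{Polynomial-Time Summaries of Recursive Octagonal Programs along Bounded Expressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

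\begin{abstract}
We study recursive integer programs whose statements are octagonal relations. Given such a program and an explicitly written expression $w_1^*\cdots w_d^*$, we compute in polynomial time an existential Presburger formula for the summary of the executions that follow the expression. The associated reachability problem is therefore NP-complete. This closes the gap between NP and NEXPTIME left open by Ganty and Iosif. Derivations of index logarithmic in the size of the expression always suffice. If some expression with $d$ stars covers all control paths, we compute the full summary in time polynomial in $d$ and the program size, without knowing the expression and however long its words are. Finally, when calls and returns may also carry arbitrary octagonal constraints, a control structure has a Presburger summary under every octagonal labelling exactly when such a covering expression exists.
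\end{abstract}

\section{Introduction}

No algorithm analyses all programs over the integers exactly. One way to keep exact answers is to restrict the control paths under consideration. Every behaviour found in this way is real, and if the restriction happens to cover all paths, none is missed. For a program with procedures, the object to compute is the \emph{summary}, which relates the initial and final values of the terminating executions. Recursion makes this hard, because an unbounded number of suspended calls each hold their own integer variables.

Ganty, Iosif and Kone\v{c}n\'y \cite{GIK} underapproximate summaries by bounding the \emph{index} of derivations in the grammar of the program, that is, the number of nonterminals present at one time. Their completeness theorem concerns \emph{bounded} programs, whose control paths all lie in a \emph{bounded expression} $\pat=w_1^*\cdots w_d^*$. For a bounded program with octagonal statements, it says that an index linear in the program size suffices and that the summary is a computable Presburger relation.\footnote{The theorem is also stated in \cite{GIK} for affine statements with the finite monoid property, which we do not treat. That property is not sufficient when imposed on single statements. The updates $(x,y):=(y,x)$ and $(x,y):=(x,3x-y)$ are involutions, yet a loop performing both leads from $(1,1)$ to $(1,2),(2,5),(5,13),\ldots$, which is not a Presburger set.} It gives no bound on the running time. Ganty and Iosif \cite{GI} then studied whether an arbitrary octagonal program has a terminating execution along a given $\pat$. They showed that this problem is NP-hard, in NEXPTIME, and NP-complete for fixed index. They left its exact complexity open.

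We strengthen these results in four ways.
\begin{enumerate}
\item For any octagonal program and any explicitly written $\pat$, an existential Presburger formula for the summary along $\pat$ is computable in deterministic polynomial time. So the problem of \cite{GI} is NP-complete with no restriction on the index (Theorem~\ref{thm:main}). This is our main result.
\item Index $\lfloor\log_2|\pat|\rfloor+2$ suffices for all paths in $\pat$, whatever the size of the program. This is optimal up to an additive constant (Theorem~\ref{thm:index}).
\item For a bounded octagonal program, the expression need not be given. A Presburger formula for the summary, with quantifier alternations, is computable in polynomial time. An existential formula is computable in time polynomial in the program size and the least number $d$ of stars in a covering expression (Theorem~\ref{thm:bounded}). The dependence on $d$ is unavoidable, and reachability for bounded octagonal programs is NEXPTIME-complete (Theorem~\ref{thm:lower}).
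\item The completeness theorem has a converse. Every unbounded control structure has an octagonal labelling of its internal statements, calls and returns whose summary is not Presburger definable (Theorem~\ref{thm:converse}).
\end{enumerate}

\noindent{\bf Motivating Example.}
The grammar $X\to s\mid\call{c}\,X\,\ret{c}\,X$ describes a procedure that calls itself any number of times and then executes $s$. No finite index captures all its paths. Consider
\[\pat=(\call{c})^*\,(s\,\ret{c})^*\,(\call{c})^*\,(s\,\ret{c})^*\,s^*,\]
and a path with exponents $n_1,\ldots,n_5$. The last $n_2$ calls of the first block return in the second block. The other $n_1-n_2$ return in the fourth, as do the $n_3$ calls of the third block. So the matched calls and returns form three nested families, which we call \emph{ladders}. Read from the outside in, each ladder is an ordinary loop on two copies of the variables, one moving forwards through the calls and the other backwards through the returns. The summary consists of the closed forms of three loops, joined at their ends.

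For a general $\pat$, the way the ladders are arranged depends on the exponents, and there may be exponentially many arrangements. However, after a normalisation there is at most one ladder for each pair of blocks, and its ends are given by minima and maxima of linear functions of the exponents. One small formula can therefore describe all arrangements at once.

\medskip\noindent{\bf Related Work.}
The closest results are those of \cite{GIK,GI}. We take from \cite{GIK} the idea of carrying an input copy and an output copy of the variables. Both papers rely on Luker's linear index bound for bounded context-free languages \cite{Luker}. The automaton of $k$-index derivations used in \cite{GI} has size $|G|^{O(k)}$, so even a logarithmic index does not make that construction polynomial. We work with stack heights instead, using the standard factorisation into ascending and descending words (see e.g.\ \cite{Ganardi}).

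For flat programs without procedures, Bozga, Iosif and Kone\v{c}n\'y \cite{BIK} proved NP-completeness. Kone\v{c}n\'y \cite{Kon} computed closed forms of single octagonal loops in polynomial time, and we use his algorithm as a black box. For recursive programs with finite data, bounded expressions underlie pattern-based verification \cite{EGP}.

Our description of bounded programs specialises the commutation criterion of Ginsburg and Spanier \cite{GS}; see \cite{GKRS,GLN} for related results on polynomial growth. The NEXPTIME lower bound adapts to octagonal loops the corresponding result of R\"ummer, Hojjat and Kuncak for recursion-free Horn clauses \cite{RHK}. The converse uses the idea behind the undecidability results for min-plus automata \cite{Krob,ABK}. It conflicts with a claim in the preprint \cite{Iosif}, as we explain in Section~\ref{sec:converse}.

\medskip\noindent{\bf Paper organization.}
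Sections~\ref{sec:prelim} and~\ref{sec:programs} fix the notation and the program model. Section~\ref{sec:along} treats arbitrary programs along a bounded expression, and Section~\ref{sec:bounded} treats bounded programs. Section~\ref{sec:converse} proves the converse, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Words and Bounded Expressions}
The alphabet $\Sigma$ consists of \emph{internal} letters $t$, \emph{calls} $\call{t}$ and \emph{returns} $\ret{t}$. The \emph{height} $\hgt(w)$ of a word is its number of calls minus its number of returns. A word is \emph{ascending} if all its prefixes have height $\geq0$, and \emph{descending} if all its suffixes have height $\leq0$. It is \emph{monotone} if it is at least one of the two, and \emph{balanced} if it is both. A monotone word of height $0$ is balanced. In a balanced word, a call is \emph{matched} by the first later letter that brings the height back to its value before the call.

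A \emph{bounded expression} is $\pat=w_1^*\cdots w_d^*$ with $d\geq 1$ and nonempty words $w_i$. Its \emph{width} is $d$ and its \emph{size} is $|\pat|=\sum_i|w_i|$. A language is \emph{bounded} if it is contained in a bounded expression. Finite unions and products of bounded languages are bounded.

\subsection{Visibly Pushdown Grammars}
A \emph{program grammar} $G$ has a start symbol $X_0$ and productions of the forms
\[\text{(a) } X\to t,\qquad\text{(b) } X\to t\,Y,\qquad\text{(c) } X\to\call{t}\,Y\,\ret{t}\,Z,\]
where each statement name $t$ occurs in exactly one production. We write $L_X(G)$ for the set of words derived from $X$, all of which are balanced, and put $L(G)=L_{X_0}(G)$. We identify nonterminals with distinct positive integers.

A node of a \emph{derivation tree} carries a production and has one child for each nonterminal on its right-hand side. The \emph{depth} of a tree is the largest number of nodes on a branch. Program grammars are unambiguous: the first letter of a word determines the production at the root, and the matching determines the yields of the subtrees.

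A derivation has \emph{index} $k$ if none of its sentential forms has more than $k$ occurrences of nonterminals. The words of $L(G)$ that have such a derivation form $L^{(k)}(G)$.

\subsection{Integer Relations}
Variables range over $\mathbb Z$, and constants are written in binary. An \emph{octagonal constraint} is a conjunction of atoms $\pm x\pm y\leq c$ and $\pm x\leq c$. A \emph{difference constraint} uses only atoms $x-y\leq c$ and $\pm x\leq c$. A \emph{quantified octagon} is an octagonal constraint with some variables existentially quantified. We identify formulae with the relations they define, and compose relations from left to right. We use three known results.

\begin{proposition}[\cite{Kon}]\label{prop:kon}
From an octagonal constraint $R(\vec x,\vec x')$ one can compute in polynomial time an existential Presburger formula $\widehat R(k,\vec x,\vec x')$ that defines $R^k$ for every value $k\geq1$ of its first argument.
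\end{proposition}

\begin{proposition}[Tight closure \cite{BHZ,BGI}]\label{prop:qe}
A quantified octagon with $m$ variables and constants of absolute value at most $c$, where $c\geq1$, can be converted in polynomial time into an equivalent octagonal constraint with $O(m^2)$ atoms and constants of absolute value $O(mc)$.
\end{proposition}

\begin{proposition}[\cite{BT}]\label{prop:np}
A satisfiable existential Presburger formula has a solution whose bit length is polynomial in the size of the formula. In particular, satisfiability is in NP.
\end{proposition}

The bound $O(mc)$ holds because the tight closure is obtained by rounding and averaging shortest-path weights in a graph with $2m$ vertices.

\begin{lemma}\label{lem:power}
Proposition~\ref{prop:kon} holds for quantified octagons and all $k\geq0$.
\end{lemma}
\begin{proof}
Let $R\equiv\exists\vec z.\,S(\vec x,\vec z,\vec x')$. View $S$ as an octagonal relation from $(\vec x,\vec z)$ to $(\vec x',\vec z')$ that leaves $\vec z'$ unconstrained. Then $R^k\equiv\exists\vec z,\vec z'.\,S^k$ for $k\geq1$. Add the disjunct $k=0\wedge\vec x'=\vec x$.
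\end{proof}

\section{Integer Recursive Programs}\label{sec:programs}

\begin{definition}\label{def:program}
An \emph{octagonal program} $\prog$ consists of a program grammar $G$, a tuple $\vec x$ of variables, an octagonal constraint $\rho_\sigma(\vec x,\vec x')$ for each letter $\sigma$, and an octagonal \emph{frame} $\phi_t(\vec x,\vec x')$ for each call $\call{t}$. Its size $|\prog|$ is the length of this description. It is \emph{bounded} if $L(G)$ is bounded.
\end{definition}

The frame relates the values just before a call to those just after its return. Typically it says that the local variables of the caller are preserved. The definition follows \cite{GI}. It includes the octagonal programs of \cite{GIK}: let $\vec x$ list all local variables, and leave those of inactive procedures unconstrained.

Put $\phi_{t,t'}=\phi_t$ if $t=t'$, and $\phi_{t,t'}=\emptyset$ otherwise. A \emph{run} on a balanced word $w=\sigma_1\cdots\sigma_\ell$ is a sequence of valuations $\nu_0,\ldots,\nu_\ell$ of $\vec x$ such that
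\begin{itemize}
\item $(\nu_{p-1},\nu_p)\in\rho_{\sigma_p}$ for $1\leq p\leq\ell$, and
\item $(\nu_{p-1},\nu_q)\in\phi_{t,t'}$ whenever $\sigma_p=\call{t}$ is matched by $\sigma_q=\ret{t'}$.
\end{itemize}
Let $\sem w$ be the set of pairs $(\nu_0,\nu_\ell)$ over all runs on $w$. By its definition, $\sem w$ is a quantified octagon of size polynomial in $|w|+|\prog|$. The relations $\sem\prog_X$, $\sem\prog$, $\sem\prog_\pat$ and $\sem\prog^{(k)}$ are the unions of $\sem w$ over $L_X(G)$, $L(G)$, $L(G)\cap\pat$ and $L^{(k)}(G)$, respectively. We call $\sem\prog$ the \emph{summary} of $\prog$.

This agrees with the inductive semantics of \cite{GIK,GI}. For a production $p$, define $\Theta_p(\vec y,\vec z,\vec y_1,\vec z_1,\vec y_2,\vec z_2)$ according to its form:
\begin{align*}
&\text{(a) }\rho_t(\vec y,\vec z),\qquad\text{(b) }\rho_t(\vec y,\vec y_1)\wedge\vec z_1=\vec z,\\
&\text{(c) }\rho_{\call{t}}(\vec y,\vec y_1)\wedge\rho_{\ret{t}}(\vec z_1,\vec y_2)\wedge\phi_t(\vec y,\vec y_2)\wedge\vec z_2=\vec z.
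\end{align*}
Suppose a tree with $p$ at its root yields $w$, and its immediate subtrees yield the words $u_i$. Then $(\vec y,\vec z)\in\sem w$ if and only if $\Theta_p$ holds for some pairs $(\vec y_i,\vec z_i)\in\sem{u_i}$.

\begin{example}\label{ex:tower}
Let $\mathcal Q$ be a program with start symbol $S_0$. Form $\mathcal Q^{[j]}$, with start symbol $S_j$, by adding for $1\leq i\leq j$ the productions
\[S_i\to\call{c_i}\,S_{i-1}\,\ret{c_i}\,A_i,\qquad A_i\to\call{c'_i}\,S_{i-1}\,\ret{c'_i}\,B_i,\qquad B_i\to e_i.\]
The new letters carry the identity relation, and the new frames are true. Then $\sem{\mathcal Q^{[j]}}=\sem{\mathcal Q}^{2^j}$. If an expression of size $\beta$ covers the language of $\mathcal Q$, then one of size $2^j(\beta+5)-5$ covers that of $\mathcal Q^{[j]}$.

Let $\mathcal D$ have the productions $S_0\to t_1Y$ and $Y\to t_2Y\mid t_3$, with
\begin{gather*}
\rho_{t_1}\equiv x'=x\wedge z'=0,\qquad\rho_{t_2}\equiv x'=x-1\wedge z'=z+2,\\
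\rho_{t_3}\equiv x=0\wedge x'=z.
\end{gather*}
Its summary is $x\geq0\wedge x'=2x$. Thus $\mathcal D^{[j]}$ has $O(j)$ statements and summary $x\geq0\wedge x'=2^{2^j}x$, and its language is covered by an expression $\pat_j$ with $|\pat_j|<2^{j+3}$.\hfill$\blacksquare$
\end{example}

\section{Underapproximation along a Bounded Expression}\label{sec:along}

In this section the program need not be bounded. The words of $\pat$ are part of the input, written letter by letter.

\begin{theorem}\label{thm:main}
Given an octagonal program $\prog$ and $\pat=w_1^*\cdots w_d^*$, one can compute in deterministic time polynomial in $|\prog|+|\pat|$ an existential Presburger formula $\Psi(n_1,\ldots,n_d,\vec x,\vec x')$ such that, for all $n_1,\ldots,n_d\geq0$ and $w=w_1^{n_1}\cdots w_d^{n_d}$,
\[\Psi(n_1,\ldots,n_d,\vec x,\vec x')\iff w\in L(G)\text{ and }(\vec x,\vec x')\in\sem w.\]
Hence an existential Presburger formula for $\sem\prog_\pat$ is computable in polynomial time, and deciding whether $\sem\prog_\pat\neq\emptyset$ is NP-complete.
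\end{theorem}

We first remove the grammar from the problem (Lemma~\ref{lem:pc}) and make the words of $\pat$ monotone (Lemma~\ref{lem:mono}). We then locate the ladders (Lemma~\ref{lem:match}), compute their closed forms (Lemma~\ref{lem:ladder}), and join them.

\subsection{Two Normalisations}
Let $\prog^\circ$ be $\prog$ with a fresh variable $\pc$, which the frames do not constrain. Conjoin $\pc=X\wedge\pc'=0$ to $\rho_t$ for each production $X\to t$, and $\pc=X\wedge\pc'=Y$ for each $X\to tY$. For each $X\to\call{t}Y\ret{t}Z$, conjoin $\pc=X\wedge\pc'=Y$ to $\rho_{\call{t}}$ and $\pc=0\wedge\pc'=Z$ to $\rho_{\ret{t}}$.

\begin{lemma}\label{lem:pc}
Let $w$ be balanced. Then $\prog^\circ$ has a run on $w$ from $(\nu,X)$ to $(\nu',0)$ if and only if $w\in L_X(G)$ and $(\nu,\nu')\in\sem w$.
\end{lemma}
\begin{proof}
The new constraints involve only $\pc$, so we may ignore the other variables. We use induction on $|w|$. Both sides fail for the empty word. A nonempty balanced word starts with an internal letter or a call, so it has no run from $\pc=0$.

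Let $w=tw'$. A run from $X$ requires the production of $t$ to be $X\to t$ or $X\to tY$. In the first case, a run to $0$ exists exactly when $w'$ is empty. In the second, it exists exactly when $w'$ has a run from $Y$ to $0$.

Let $w=\call{t}\,u\,\ret{t'}\,w'$ with $u,w'$ balanced. A run from $X$ to $0$ exists exactly when $t'=t$, the production of $t$ is some $X\to\call{t}Y\ret{t}Z$, and $u$ and $w'$ have runs to $0$ from $Y$ and $Z$, respectively. In each case the induction hypothesis gives the claim.
\end{proof}

\begin{lemma}\label{lem:mono}
Every word $w$ has a factorisation $w=DU$, computable in polynomial time, such that $D$, $UD$ and $U$ are monotone. For $n\geq0$ and $a=\min(n,1)$ we have $w^n=D^a(UD)^{n-a}U^a$.
\end{lemma}
\begin{proof}
Let $D$ be a prefix of least height. Then $D$ is descending and $U$ is ascending. Every prefix $D'$ of $D$ has $\hgt(D')\geq\hgt(D)$, so $\hgt(UD')\geq\hgt(w)$. Hence $UD$ is ascending if $\hgt(w)\geq0$. Every suffix $U'$ of $U$ has $\hgt(U')\leq\hgt(U)$, so $\hgt(U'D)\leq\hgt(w)$. Hence $UD$ is descending if $\hgt(w)\leq0$. The identity for $w^n$ is immediate.
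\end{proof}

Apply Lemma~\ref{lem:mono} to each $w_i$ and drop the empty words. This gives
\[w=w_1^{n_1}\cdots w_d^{n_d}=v_1^{m_1}\cdots v_e^{m_e},\]
where $e\leq3d$, the $v_i$ are fixed nonempty monotone words of length at most $|\pat|$, and each $m_i$ is $\min(n_k,1)$ or $n_k-\min(n_k,1)$ for some $k$. We call $v_i^{m_i}$ \emph{block} $i$. It is \emph{rising}, \emph{falling} or \emph{neutral} according as $\hgt(v_i)$ is positive, negative or zero.

\subsection{Ladders}
An ascending word of height $s>0$ has the form $u_0\call{t_1}u_1\cdots\call{t_s}u_s$ with all $u_k$ balanced. It is therefore a product of $s$ \emph{units} of the form $u\sigma u'$, where $u,u'$ are balanced and $\sigma$ is a call. We call $\sigma$ the \emph{pending} letter of the unit. Symmetrically, a descending word of height $-s<0$ is a product of $s$ units whose pending letters are returns. A balanced word $v_i$ counts as one unit with no pending letter.

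Fix such a factorisation $v_i=\alpha_{i,0}\cdots\alpha_{i,s_i-1}$, where $s_i=\max(1,|\hgt(v_i)|)$, and read the second subscript of $\alpha$ modulo $s_i$. For $0\leq i\leq e$, define the linear terms
\[N_i=\sum_{k\leq i}s_k\,m_k,\qquad H_i=\sum_{k\leq i}\hgt(v_k)\,m_k.\]
The word $w$ is a sequence of $N_e$ units. We number the boundaries of the units $0,\ldots,N_e$ and call them \emph{cuts}. Block $i$ goes from cut $N_{i-1}$, at height $H_{i-1}$, to cut $N_i$, at height $H_i$. Being monotone, it never drops below the smaller of these heights. So $w$ is balanced if and only if
\begin{equation}\label{eq:bal}
H_e=0\ \wedge\ \bigwedge_i H_i\geq0.
\end{equation}

If block $i$ is rising and block $j$ is falling, their cuts at height $h$ are
\[c_i(h)=N_{i-1}+h-H_{i-1},\qquad c_j(h)=N_{j-1}+H_{j-1}-h,\]
for $h$ in the range of the block. A unit has \emph{level} $h$ if it lies between cuts at heights $h$ and $h+1$. The unit of level $h$ is $\alpha_{i,h-H_{i-1}}$ in block $i$, and $\alpha_{j,H_{j-1}-1-h}$ in block $j$. For a rising block $i$ and a falling block $j>i$, put
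\[\lo_{ij}=\max(H_{i-1},H_j),\qquad\hi_{ij}=\min(H_i,\ldots,H_{j-1}).\]

\begin{lemma}\label{lem:match}
Assume \eqref{eq:bal}. The matched pairs of $w$ are those inside the balanced parts of units, together with the following. For each rising block $i$, falling block $j>i$ and level $h$ with $\lo_{ij}\leq h<\hi_{ij}$, the pending call of level $h$ in block $i$ is matched by the pending return of level $h$ in block $j$.
\end{lemma}
\begin{proof}
The calls and returns of a balanced factor are matched inside it, and erasing the factor does not change the other pairs. So erase everything except the pending letters. Each block now consists only of calls or only of returns.

Block $i$ has a call of level $h$ exactly when $H_{i-1}\leq h<H_i$. After this call, the height first comes back to $h$ in the first block $j>i$ with $H_j\leq h$. That block is falling, and the matching letter is its return of level $h$. The conditions on $(i,j,h)$ are thus $H_{i-1}\leq h$, $H_j\leq h$, and $h<H_k$ for $i\leq k<j$.
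\end{proof}

Call $(i,j)$ \emph{active} if $\lo_{ij}<\hi_{ij}$. Its \emph{ladder} consists of the units of blocks $i$ and $j$ with levels $\lo_{ij},\ldots,\hi_{ij}-1$. For units $\alpha=u\,\call{t}\,u'$ and $\beta=v\,\ret{t'}\,v'$, let $R(\alpha,\beta)$ relate $(\vec y,\vec z)$ to $(\vec y',\vec z')$ if there are $\vec y_1,\vec y_2,\vec z_1,\vec z_2$ with
\begin{align*}
&\sem u(\vec y,\vec y_1)\wedge\rho_{\call{t}}(\vec y_1,\vec y_2)\wedge\sem{u'}(\vec y_2,\vec y')\\
{}\wedge{}&\sem v(\vec z',\vec z_1)\wedge\rho_{\ret{t'}}(\vec z_1,\vec z_2)\wedge\sem{v'}(\vec z_2,\vec z)\wedge\phi_{t,t'}(\vec y_1,\vec z_2).
\end{align*}
When the two pending letters are matched, this quantified octagon collects all the conditions that a run must meet on $\alpha$ and $\beta$. The pair $(\vec y,\vec z)$ holds the values before $\alpha$ and after $\beta$. The pair $(\vec y',\vec z')$ holds the values after $\alpha$ and before $\beta$.

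The \emph{relation of a ladder} is the composition of these relations over its levels, in increasing order. It leads from the values at the cuts $c_i(\lo_{ij}),c_j(\lo_{ij})$ to the values at $c_i(\hi_{ij}),c_j(\hi_{ij})$.

\begin{lemma}\label{lem:ladder}
For each rising block $i$ and falling block $j>i$, one can compute in polynomial time an existential Presburger formula $\mathit{Lad}_{ij}(m_1,\ldots,m_e,\vec y,\vec z,\vec y',\vec z')$ that defines the relation of the ladder whenever $(i,j)$ is active.
\end{lemma}
\begin{proof}
For $0\leq r<s_i$ and $0\leq r'<s_j$, let
\[\Lambda_{r,r'}(\ell)=R(\alpha_{i,r},\alpha_{j,r'})\circ R(\alpha_{i,r+1},\alpha_{j,r'-1})\circ\cdots\qquad(\ell\text{ factors}).\]
The relation of the ladder is $\Lambda_{r,r'}(\hi_{ij}-\lo_{ij})$, where
\begin{equation}\label{eq:phase}
r\equiv\lo_{ij}-H_{i-1}\pmod{s_i},\qquad r'\equiv H_{j-1}-1-\lo_{ij}\pmod{s_j}.
\end{equation}
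The factors repeat with period $\pi=s_is_j\leq|\pat|^2$. So we let $\mathit{Lad}_{ij}$ be the disjunction, over all $r$, $r'$ and $0\leq k<\pi$, of the conjunction of \eqref{eq:phase} with
\[\exists q\geq0.\ \ \hi_{ij}-\lo_{ij}=q\pi+k\ \wedge\ \bigl(\Lambda_{r,r'}(\pi)^q\circ\Lambda_{r,r'}(k)\bigr)(\vec y,\vec z,\vec y',\vec z').\]
There are $\pi^2$ disjuncts. Both $\Lambda_{r,r'}(\pi)$ and $\Lambda_{r,r'}(k)$ are quantified octagons of polynomial size, and Lemma~\ref{lem:power} expresses the $q$-th power. Minima, maxima and congruences modulo a constant have existential definitions of polynomial size.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
By Lemma~\ref{lem:pc}, it suffices to express, for an arbitrary octagonal program, that $w$ is balanced and $(\vec x,\vec x')\in\sem w$. We then apply the result to $\prog^\circ$, with $\pc=X_0$ and $\pc'=0$.

A \emph{port} consists of a term denoting a cut, a tuple of variables, and a condition under which the port is \emph{enabled}. There are three kinds.
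\begin{itemize}
\item The ports $(0,\vec x)$ and $(N_e,\vec x')$ are always enabled.
\item Each neutral block $i$ has ports $(N_{i-1},\vec y_i)$ and $(N_i,\vec y'_i)$, always enabled.
\item Each rising block $i$ and falling block $j>i$ have four ports, enabled when $\lo_{ij}<\hi_{ij}$:
\[(c_i(\lo_{ij}),\vec y_{ij}),\quad(c_j(\lo_{ij}),\vec z_{ij}),\quad(c_i(\hi_{ij}),\vec y'_{ij}),\quad(c_j(\hi_{ij}),\vec z'_{ij}).\]
\end{itemize}
The formula quantifies existentially the new tuples and the values $m_i,\lo_{ij},\hi_{ij}$. It asserts the definitions of these values, condition \eqref{eq:bal}, and the following:
\begin{enumerate}
\item[(i)] $(\vec y_i,\vec y'_i)\in\sem{v_i}^{m_i}$, for each neutral block $i$;
\item[(ii)] $\lo_{ij}\geq\hi_{ij}\ \vee\ \mathit{Lad}_{ij}(m_1,\ldots,m_e,\vec y_{ij},\vec z_{ij},\vec y'_{ij},\vec z'_{ij})$, for each rising $i$ and falling $j>i$;
\item[(iii)] for every two ports: if both are enabled and their cuts are equal, then their tuples are equal.
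\end{enumerate}
Condition (iii) is Ackermann's way of eliminating a function symbol, here the map from cuts to valuations. It consists of $O(e^4)$ quantifier-free implications. By Lemmas~\ref{lem:power} and~\ref{lem:ladder}, the whole formula is existential and computable in polynomial time.

If $w$ is balanced and has a run from $\vec x$ to $\vec x'$, give each enabled port the value of the run at its cut. Then (i)--(iii) hold.

Conversely, suppose the formula holds. Then $w$ is balanced. Consider the intervals $[N_{i-1},N_i]$ of the neutral blocks, and the two intervals
\[[c_i(\lo_{ij}),c_i(\hi_{ij})],\qquad[c_j(\hi_{ij}),c_j(\lo_{ij})]\]
of each active pair. Every pending letter has exactly one partner, so by Lemma~\ref{lem:match} every unit lies in exactly one of these intervals. Conditions (i) and (ii) provide valuations for all positions of each interval, including the positions inside units.

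These valuations are compatible. A position strictly inside an interval belongs to no other interval: nonempty intervals share no unit, and an empty one sits at a block boundary. Every endpoint of an interval is the cut of an enabled port, so by (iii) it receives only one valuation. Also by (iii), the cuts $0$ and $N_e$ receive $\vec x$ and $\vec x'$. (If $w$ is empty, this says $\vec x=\vec x'$.) The resulting sequence satisfies the constraint of every letter. By Lemma~\ref{lem:match} it also satisfies the frame of every matched pair. So it is a run on $w$.

Quantifying over $n_1,\ldots,n_d\geq0$ gives a formula for $\sem\prog_\pat$. Membership in NP follows from Proposition~\ref{prop:np}. NP-hardness is known, already without procedures \cite{BIK,GI}.\qed

\medskip
The theorem remains true if a statement may label several productions. In that case, omit $\pc$ and conjoin a formula for $\{(n_1,\ldots,n_d)\mid w_1^{n_1}\cdots w_d^{n_d}\in L(G)\}$. This set is the Parikh image of $g^{-1}(L(G))\cap a_1^*\cdots a_d^*$, where $g(a_i)=w_i$. A grammar for that language can be built in polynomial time, and hence so can an existential formula for its Parikh image \cite{VSS}.

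\subsection{A Logarithmic Index Suffices}

\begin{theorem}\label{thm:index}
Let $G$ be a program grammar, $\pat$ a bounded expression, and $k=\lfloor\log_2|\pat|\rfloor+2$. Then $L(G)\cap\pat\subseteq L^{(k)}(G)$. In particular, $\sem\prog=\sem\prog^{(k)}$ for every program $\prog$ whose language is contained in $\pat$. The program $\mathcal D^{[j]}$ of Example~\ref{ex:tower} needs index at least $\lfloor\log_2|\pat_j|\rfloor-1$.
\end{theorem}
\begin{proof}
Define the Strahler number $\ind(T)$ of a derivation tree as follows. It is $1$ for a leaf. It is $r+1$ if the root has two subtrees, both of value $r$. Otherwise it is the largest value of an immediate subtree. It is well known that $\ind(T)$ is the least index of a derivation with tree $T$. Indeed, one can expand the subtree of smaller value first, and whichever subtree is finished first is derived while a nonterminal of the other is present. By induction, $T$ has at least $2^{\ind(T)}-1$ nodes, so its yield has at least that many letters.

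Let $w=w_1^{n_1}\cdots w_d^{n_d}\in L(G)$. Give weight $|w_i|$ to the first and last positions of each nonempty factor $w_i^{n_i}$, and weight $0$ to all other positions. For a subtree $T$ of the derivation tree of $w$, let $W(T)$ be the total weight of its yield.

\emph{Subtrees of weight zero.} If $W(T)=0$, the yield $u$ of $T$ and the next letter $\sigma$ lie in a single factor $w_i^{n_i}$. By the form of the productions, $\sigma$ is a return. Suppose $|u|\geq|w_i|$. The prefix and the suffix of $u\sigma$ of length $|w_i|$ are both rotations of $w_i$, so they have the same height. But $u$ is balanced, so the prefix has height $\geq0$ and the suffix has height $\leq-1$. This contradiction shows $|u|<|w_i|$, and so $2^{\ind(T)}\leq|w_i|$.

If this $T$ lies within a subtree $T'$ of positive weight, the yield of $T'$ contains the first or the last position of $w_i^{n_i}$. Therefore
\begin{equation}\label{eq:light}
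2^{\ind(T)}\leq W(T').
\end{equation}

\emph{Subtrees of positive weight.} We show by induction that $W(T)>0$ implies $2^{\ind(T)}\leq2W(T)$. This is clear for a leaf. If $\ind(T)$ equals the value of an immediate subtree, it follows from \eqref{eq:light} or from the induction hypothesis. Otherwise there are two immediate subtrees $T_1,T_2$ of value $\ind(T)-1$. If one of them has weight zero, use \eqref{eq:light}. If neither has, then
\[2^{\ind(T)}=2^{\ind(T_1)}+2^{\ind(T_2)}\leq2W(T_1)+2W(T_2)\leq2W(T).\]

The whole tree has positive weight at most $2|\pat|$, which gives the upper bound. In $\mathcal D^{[j]}$, every tree for $S_i$ contains two disjoint trees for $S_{i-1}$. So every derivation needs index at least $j+1$, while $\lfloor\log_2|\pat_j|\rfloor\leq j+2$.
\end{proof}

No bound in terms of $|\pat|$ alone holds for arbitrary context-free grammars. The productions $Y_{i+1}\to Y_iY_i$ and $Y_0\to a$ derive from $Y_j$ a word of $a^*$ that needs index $j+1$.

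\section{Complete Summaries for Bounded Programs}\label{sec:bounded}

The method of \cite{GIK} does not need to know an expression that covers the program. We now obtain complexity bounds in that setting. They do not depend on the lengths of the words $w_i$, which may be exponential in the program size.

\begin{theorem}\label{thm:bounded}
Let $\prog$ be a bounded octagonal program with $n$ nonterminals, and let $d$ be the least width of a bounded expression containing $L(G)$. From $\prog$ alone one can compute
\begin{enumerate}
\item a Presburger formula for $\sem\prog$, in time polynomial in $|\prog|$;
\item an existential Presburger formula for $\sem\prog$, in time polynomial in $|\prog|$ and $\min(d,2^n)$.
\end{enumerate}
\end{theorem}

The case $L(G)=\emptyset$ is trivial. Otherwise we delete, in polynomial time, the nonterminals and productions that occur in no derivation tree for $X_0$. From now on $G$ is \emph{trim} in this sense.

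\subsection{Flat Grammars}
The \emph{dependency graph} of $G$ has one edge from $X$ to $Y$ for each occurrence of $Y$ on the right-hand side of a production of $X$. If the production has form (c), its other nonterminal is the \emph{sibling} of the edge.

A nonterminal $X$ is \emph{rigid} if every nonterminal reachable from $X$, including $X$, has exactly one production. Otherwise $X$ is \emph{flexible}. A rigid nonterminal has one derivation tree and lies on no cycle. A flexible nonterminal has two distinct trees of depth at most $2n$. To build them, follow a shortest path to a nonterminal with two productions, apply either production, and complete all open nonterminals by trees of depth at most $n$.

\begin{definition}
The grammar $G$ is \emph{flat} if each nonterminal has at most one outgoing edge that lies on a cycle, and the sibling of every such edge, if it has one, is rigid. A language $L$ \emph{branches} if there are words $p,z_0,z_1$, with $z_0\neq z_1$ and $|z_0|=|z_1|$, such that every word of $p\{z_0,z_1\}^*$ is a prefix of a word of $L$.
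\end{definition}

An \emph{$X$-context} is a derivation tree for $X$ in which one occurrence of $X$, the \emph{hole}, is left unexpanded. It is \emph{prime} if the path from the root to the hole is nonempty and meets $X$ only at its ends. Contexts are multiplied by substitution into the hole. Cutting the path at each $X$ factors every $X$-context uniquely into primes.

Suppose $G$ is flat. A nonterminal $X$ on a cycle then has exactly one prime context $C_X$, whose path has at most $n$ edges. If $X$ is on no cycle, let $C_X$ be the bare hole. Choosing a deepest occurrence of $X$, we can write any tree $T$ for $X$ as
\begin{equation}\label{eq:core}
T=C_X^m[T'],\qquad\text{where $X$ occurs in $T'$ only at the root.}
\end{equation}
The \emph{core} of $T$ has the root production of $T'$, and its subtrees are the cores of the immediate subtrees of $T'$. It is a derivation tree in which no nonterminal repeats along a branch, so its depth is at most $n$.

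\begin{lemma}\label{lem:flat}
A trim program grammar $G$ is flat if and only if $L(G)$ is bounded. If $G$ is not flat, then $L(G)$ or its mirror image branches.
\end{lemma}
\begin{proof}
Let $G$ be flat. There are finitely many cores. By \eqref{eq:core}, the yields of the trees with a given core lie in a fixed product of words and starred words. So $L(G)$ is bounded.

Let $G$ not be flat. Then some $X$ has two distinct prime contexts $C_1,C_2$. They are obtained either by starting with two different edges on cycles, or by completing a flexible sibling in two ways. Let their yields be $u_1Xv_1$ and $u_2Xv_2$. By unique factorisation, $C_1C_2\neq C_2C_1$. A context is determined by its yield, because $G$ stays unambiguous when we add a production $X\to t$ with $t$ fresh. Hence $u_1u_2\neq u_2u_1$ or $v_2v_1\neq v_1v_2$.

Choose terminal words $p,p'$ with $X_0\Rightarrow^*pXp'$. In the first case $L(G)$ branches, with witnesses $p$, $u_1u_2$ and $u_2u_1$. In the second case its mirror image branches, with the reversals of $p'$, $v_2v_1$ and $v_1v_2$ as witnesses.

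The words of an expression of width $d$ have at most $(\ell+1)^d$ distinct prefixes of length $\ell$, and the same bound holds for suffixes. A branching language has exponentially many prefixes. So $L(G)$ is not bounded.
\end{proof}

Let $\mu$ be the largest number of nodes with a flexible nonterminal in a tree for $X_0$ of depth at most $n$. It is computable in polynomial time, by dynamic programming on the depth.

\begin{lemma}\label{lem:mu}
We have $\mu<2^n$. If $L(G)$ lies in an expression of width $d$, then also $\mu\leq n(3n+1)d$.
\end{lemma}
\begin{proof}
The first bound holds because trees are at most binary. In a tree attaining $\mu$, some $c\geq\mu/n$ flexible nodes are at the same distance from the root. Replace the subtree at each of them, independently, by one of two trees of depth at most $2n$. This gives $2^c$ distinct trees of depth at most $3n$. By unambiguity, their yields are $2^c$ distinct words of $L(G)$, each of length less than $2^{3n+1}$. An expression of width $d$ contains at most $2^{(3n+1)d}$ such words. So $c\leq(3n+1)d$.
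\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounded}}
By Lemma~\ref{lem:flat}, $G$ is flat. For each rigid $X$ we compute an octagonal constraint $O_X$ for $\sem\prog_X$, bottom-up in the dependency graph. We conjoin $\Theta_p$, for the only production $p$ of $X$, with the constraints already computed for its nonterminals, and apply Proposition~\ref{prop:qe}. There are at most $n$ rounds, and each multiplies the constants by $O(|\vec x|)$. So all bit lengths stay polynomial.

For a flexible $X$, let $K_X$ relate the pair $(\vec y,\vec z)$ at the root of $C_X$ to the pair at its hole. It is defined by conjoining the formulae $\Theta_p$ along the path with the constraints $O_Y$ of the siblings, which are rigid. Thus $K_X$ is a quantified octagon of polynomial size.

A \emph{fact} is a tuple $f=(\lambda,\vec y,\vec z)$. It is \emph{valid} if it is the zero tuple $\vec0$, or if $\lambda$ is a nonterminal and $(\vec y,\vec z)\in\sem\prog_\lambda$. For facts $g_i=(\lambda_i,\vec y_i,\vec z_i)$, let $\Step(f,g_1,g_2)$ be the disjunction of:
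\begin{itemize}
\item $f=\vec0$;
\item $\lambda=X\wedge O_X(\vec y,\vec z)$, for each rigid $X$;
\item for each flexible $X$ and each production $p$ of $X$, whose right-hand side has nonterminals $Y_1,\ldots,Y_r$ with $0\leq r\leq2$, the conjunction of $\lambda=X\wedge\bigwedge_{i\leq r}\lambda_i=Y_i$ with
\[\exists m\geq0\ \exists\vec y',\vec z'.\ K_X^m(\vec y,\vec z,\vec y',\vec z')\wedge\Theta_p(\vec y',\vec z',\vec y_1,\vec z_1,\vec y_2,\vec z_2).\]
\end{itemize}
By Lemma~\ref{lem:power}, $\Step$ is an existential formula computable in polynomial time. If $g_1,g_2$ are valid and $\Step(f,g_1,g_2)$ holds, then $f$ is valid.

Conversely, let a tree $T$ witness the valid fact $(X_0,\vec x,\vec x')$. Applying \eqref{eq:core} recursively derives this fact by $\Step$, with $\vec0$ for the unused premises. The derivation has one step for each node of the core of $T$ that is not strictly below a rigid node. So its depth is at most $n$. Every such node except the root is a child of a flexible node, so there are at most $M=2\mu+1$ steps.

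It follows that $\sem\prog$ is defined by
\[\exists f_0,\ldots,f_M.\ \ f_0=\vec0\ \wedge\ f_M=(X_0,\vec x,\vec x')\ \wedge\ \bigwedge_{s=1}^M\ \bigvee_{a,b<s}\Step(f_s,f_a,f_b).\]
With Lemma~\ref{lem:mu}, this proves point 2.

For point 1 we use the quantifier trick of Fischer and Rabin \cite{FR}. Put $F_0(f)\equiv f=\vec0$ and
\[F_{k+1}(f)\equiv\exists g_1,g_2.\ \Step(f,g_1,g_2)\wedge\forall g.\,\bigl((g=g_1\vee g=g_2)\rightarrow F_k(g)\bigr).\]
Then $F_k$ holds only of valid facts, and it holds of $\vec0$ and of every fact with a derivation of depth at most $k$. So $F_n(X_0,\vec x,\vec x')$ defines $\sem\prog$. It contains only $n$ copies of $\Step$.\qed

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item The program $\mathcal D^{[j]}$ has $O(j)$ statements and is covered by an expression of width less than $2^{j+3}$, but every existential Presburger formula for its summary has size $2^{\Omega(j)}$.
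\item Deciding whether $\sem\prog\neq\emptyset$, for a bounded octagonal program $\prog$ given without an expression, is NEXPTIME-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Conjoin $x=1$ to such a formula. Every solution has $x'=2^{2^j}$, so Proposition~\ref{prop:np} gives the bound.

(2) Membership follows from Theorem~\ref{thm:bounded} and Proposition~\ref{prop:np}. For hardness, fix a nondeterministic Turing machine with tape alphabet $\{0,1\}$ and blank $0$. Let it accept a NEXPTIME-complete language, suitably encoded, within $2^j$ steps, where $j$ is polynomial in the input length. Represent a configuration by the state and two natural numbers $l,r$. The bits of $r$, least significant first, are the scanned cell and the cells to its right. The bits of $l$ are the cells to its left, nearest first.

Consider a transition that reads $\sigma$ and writes $\sigma'$. A right move leads to $(l_1,r_1)$, where
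\[r=2r_1+\sigma,\qquad l_1=2l+\sigma'.\]
A left move onto a cell containing $\beta$ leads to $(l_1,r_3)$, where
\[r=2r_1+\sigma,\quad r_2=2r_1+\sigma',\quad r_3=2r_2+\beta,\quad l=2l_1+\beta.\]
One octagonal loop checks an equation $u=2v+\gamma$ with $v\geq0$ and $\gamma$ constant. It copies $(u,v)$ to scratch variables, repeatedly subtracts $(2,1)$ from them, and exits when they equal $(\gamma,0)$.

Let $\mathcal Q$ have one branch for each transition and each bit $\beta$. The branch tests the state, guesses the new values, checks the equations by at most four consecutive loops, and updates the configuration. One more branch leaves accepting configurations unchanged. The language of $\mathcal Q$ is bounded, and hence so is that of $\mathcal Q^{[j]}$. Let $\prog$ set the initial configuration, call $\mathcal Q^{[j]}$, and test for the accepting state. Then $\prog$ is bounded, it is computable in polynomial time, and its summary is nonempty exactly when the machine accepts.
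\end{proof}

\section{Necessity of Boundedness}\label{sec:converse}

We show that no weaker condition on the control structure alone can replace boundedness in Theorem~\ref{thm:bounded}. The proof places constraints on calls and returns, as Definition~\ref{def:program} allows. In the narrower syntax of \cite{GIK}, where calls only pass values, the same labelling needs an extra internal statement before each call and after each return.

\begin{theorem}\label{thm:converse}
Let $G$ be a program grammar. Then $L(G)$ is bounded if and only if every octagonal program with grammar $G$ has a Presburger definable summary. If $L(G)$ is not bounded, there is a program $\prog$ with grammar $G$, labelled by difference constraints, for which it is undecidable whether $\sem\prog$ meets a given difference constraint $\psi(\vec x,\vec x')$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:bounded} and the decidability of Presburger arithmetic, it suffices to prove the last sentence. By Lemma~\ref{lem:flat}, $L(G)$ or its mirror image branches. Assume first that $L(G)$ does, with witnesses $p,z_0,z_1$. Fix a two-counter machine for which halting from given counter values $(k_1,k_2)$ is undecidable \cite{Minsky}.

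\emph{An automaton that follows the machine.} We build a complete deterministic automaton over $\Sigma$, with initial state $q_0$ and transition function $\delta$. It has four registers $r_1,\ldots,r_4$, initially $k_1,-k_1,k_2,-k_2$, which always hold the two counters and their negations. A transition tests some guards $r_\kappa\leq c$ and then adds an increment $\mathit{inc}(q,\sigma,\kappa)\in\{-1,0,1\}$ to each $r_\kappa$. For example, the first counter is zero when $r_1\leq0$ and $r_2\leq0$, and positive when $r_2\leq-1$.

The automaton reads $p$, and then one word $z_0$ or $z_1$ for each instruction of the machine. At a test, $z_0$ selects the zero branch and $z_1$ the positive branch. At an increment, either word is allowed. The guards and increments are placed on the last letter of the word. On reaching the halting instruction, the automaton enters a state $\mathit{acc}$. On an unexpected letter it enters a rejecting state. Both states are absorbing, with no guards and zero increments.

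A word is \emph{accepted} if it passes all guards and leads to $\mathit{acc}$. Every word of $p\{z_0,z_1\}^*$ extends to a word of $L(G)$. So the machine halts from $(k_1,k_2)$ if and only if some word of $L(G)$ is accepted.

\emph{The labelling.} Take a variable $x_{q,\kappa}$ for each state $q$ and register $\kappa$, and let all frames be true. Let $\rho_\sigma$ be the conjunction, over all states $q$, of
\[x'_{\delta(q,\sigma),\kappa}\geq x_{q,\kappa}+\mathit{inc}(q,\sigma,\kappa)\qquad(1\leq\kappa\leq4)\]
and of $x_{q,\kappa}\leq c$ for each guard $r_\kappa\leq c$ of the transition $(q,\sigma)$. Let $\psi$ say that each $x_{q_0,\kappa}$ is the initial value of $r_\kappa$, and that $x'_{q,1}\leq0\wedge x'_{q,2}\leq-1$ for all $q\neq\mathit{acc}$. We claim that a word $\sigma_1\cdots\sigma_\ell$ is accepted if and only if $\rho_{\sigma_1}\circ\cdots\circ\rho_{\sigma_\ell}$ meets $\psi$.

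Suppose the composition meets $\psi$, and follow the automaton while ignoring its guards. By induction, $x_{q,\kappa}\geq r_\kappa$ holds at each step for the current state $q$. So all guards are passed. Since $r_1+r_2=0$, the final conditions force the last state to be $\mathit{acc}$.

Suppose the word is accepted. After $i$ letters, give $x_{q,\kappa}$ the value of $r_\kappa$ if $q$ is the current state, and the value $i-B$ otherwise. The constraints arising from the current state hold because the word is accepted. A constraint between two non-current states holds because increments are at most $1$. The remaining constraints, including the final conditions, bound some $i-B$ from above by a number independent of $B$. They hold when $B$ is large. This proves the claim.

For $w\in L(G)$, this composition is $\sem w$. So $\sem\prog$ meets $\psi$ exactly when the machine halts from $(k_1,k_2)$. If the mirror image of $L(G)$ branches, carry out the construction for that language, and then invert $\psi$ and every $\rho_\sigma$.
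\end{proof}

For the grammar of the motivating example, the formulae $\Theta_p$ turn Theorem~\ref{thm:converse} into the undecidability of Horn systems over difference constraints with one base clause, one binary recursive clause and one query. This contradicts the decidability claimed for such systems in the preprint \cite[Theorem~1]{Iosif}. The argument there tests the universality of a Presburger-constrained tree automaton that guesses a subgraph at each node. That automaton is nondeterministic, and for nondeterministic automata the test is undecidable already on words \cite{KR}.

\section{Conclusions}\label{sec:concl}

Along an explicitly written bounded expression, octagonal programs have existential summaries computable in polynomial time, and their reachability problem is NP-complete with or without recursion. When the whole program is bounded and no expression is given, the cost of an existential summary is polynomial in the program size and the least width of a covering expression, and it can be exponential in the program size alone. We have not optimised the degrees of the polynomials or implemented the constructions.

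\begin{thebibliography}{99}\small
\bibitem{ABK} S.~Almagor, U.~Boker, O.~Kupferman. What's decidable about weighted automata? ATVA 2011.
\bibitem{BHZ} R.~Bagnara, P.~M.~Hill, E.~Zaffanella. An improved tight closure algorithm for integer octagonal constraints. VMCAI 2008.
\bibitem{BT} I.~Borosh, L.~B.~Treybig. Bounds on positive integral solutions of linear Diophantine equations. Proc.\ AMS 55, 1976.
\bibitem{BGI} M.~Bozga, C.~G\^{\i}rlea, R.~Iosif. Iterating octagons. TACAS 2009.
\bibitem{BIK} M.~Bozga, R.~Iosif, F.~Kone\v{c}n\'y. Safety problems are NP-complete for flat integer programs with octagonal loops. VMCAI 2014. Extended version: arXiv:1307.5321.
\bibitem{EGP} J.~Esparza, P.~Ganty, T.~Poch. Pattern-based verification for multithreaded programs. ACM TOPLAS 36, 2014.
\bibitem{FR} M.~J.~Fischer, M.~O.~Rabin. Super-exponential complexity of Presburger arithmetic. SIAM--AMS Proceedings 7, 1974.
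\bibitem{GLN} P.~Gallot, N.~Lhote, L.~T.~D.~Nguy\^en. The structure of polynomial growth for tree automata/transducers and MSO set queries. arXiv:2501.10270.
\bibitem{Ganardi} M.~Ganardi. Visibly pushdown languages over sliding windows. STACS 2019. arXiv:1812.11549.
\bibitem{GI} P.~Ganty, R.~Iosif. Interprocedural reachability for flat integer programs. FCT 2015. arXiv:1405.3069.
\bibitem{GIK} P.~Ganty, R.~Iosif, F.~Kone\v{c}n\'y. Underapproximation of procedure summaries for integer programs. TACAS 2013. Extended version: arXiv:1210.4289.
\bibitem{GKRS} P.~Gawrychowski, D.~Krieger, N.~Rampersad, J.~Shallit. Finding the growth rate of a regular or context-free language in polynomial time. Int.\ J.\ Found.\ Comput.\ Sci.\ 21, 2010.
\bibitem{GS} S.~Ginsburg, E.~H.~Spanier. Bounded ALGOL-like languages. Trans.\ AMS 113, 1964.
\bibitem{Iosif} R.~Iosif. Decidable Horn systems with difference constraints arithmetic. arXiv:1503.00258.
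\bibitem{KR} F.~Klaedtke, H.~Rue\ss. Monadic second-order logics with cardinalities. ICALP 2003.
\bibitem{Kon} F.~Kone\v{c}n\'y. PTIME computation of transitive closures of octagonal relations. TACAS 2016. arXiv:1402.2102.
\bibitem{Krob} D.~Krob. The equality problem for rational series with multiplicities in the tropical semiring is undecidable. Int.\ J.\ Algebra Comput.\ 4, 1994.
\bibitem{Luker} M.~Luker. A family of languages having only finite-index grammars. Information and Control 39, 1978.
\bibitem{Minsky} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{RHK} P.~R\"ummer, H.~Hojjat, V.~Kuncak. The relationship between Craig interpolation and recursion-free Horn clauses. arXiv:1302.4187.
\bibitem{VSS} K.~N.~Verma, H.~Seidl, T.~Schwentick. On the complexity of equational Horn clauses. CADE 2005.
\end{thebibliography}

\end{document}
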